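# Homomorphic sensing beyond generic designs: a factor of two that is NP-hard to improve

Claude

*Autonomous unpublished manuscript*

## Abstract

Homomorphic sensing seeks $x\in\mathbb R^n$ from $TAx$, where the design matrix $A$ is known and $T$ is an unknown member of a finite set of real $r\times m$ matrices. The general uniqueness guarantees assume that $A$ is generic. We ask how much a specially chosen $A$ can add.

The rank and quasi-variety constraints of the generic theory always certify half of the best achievable $n$, rounded down. For rational matrices they can be checked in polynomial time. We prove that, unless P = NP, no polynomial-time criterion improves this factor, even for unlabeled sensing with an explicit list of admissible selections. For every small $\varepsilon>0$ and every large fixed $r$, it is NP-hard to tell lists that allow $n\ge(1-\varepsilon)r$ from lists that force $n\le(1/2+\varepsilon)r$, while a generic design gives $\lfloor r/2\rfloor$. For general integer matrices and every fixed $r\ge5$, the gap sharpens to $r-2$ versus $\lfloor r/2\rfloor$.

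For finite groups with no common fixed vector, generic designs need $m\ge2n$. We show that every design needs $m\ge\frac{1+\sqrt5}{2}n$, and that some such groups admit $m\le(7/4+\varepsilon)n$.

## 1. Introduction

An inverse problem can be solved only if the data determine the unknown, and whether they do often depends on measurements that we are free to choose. In linear regression this freedom is worth nothing for uniqueness: whenever some $m\times n$ matrix is injective, almost all of them are.

The situation changes when the measurements are corrupted. Let $\mathcal T\subset\mathbb R^{r\times m}$ be finite, with $r\le m$. In *homomorphic sensing* (Tsakiris, 2018; Tsakiris & Peng, 2019) one observes
$$y=TAx,\qquad T\in\mathcal T,\quad x\in\mathbb R^n,$$
without knowing $T$.

**Definition 1.** A design $A\in\mathbb R^{m\times n}$ has the *homomorphic sensing property* $\operatorname{hsp}(\mathcal T,A)$ if $SAx=TAx'$ implies $x=x'$, for all $S,T\in\mathcal T$ and $x,x'\in\mathbb R^n$. If this is required only for $k$-sparse $x,x'$, we write $\operatorname{hsp}_k(\mathcal T,A)$.

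This property is not open in $A$, so a special design can succeed where almost all designs fail. Let $n_{\rm gen}(\mathcal T)$ be the largest $n$ for which a generic design has hsp, where generic means outside a proper algebraic subset. Let $n_{\rm opt}(\mathcal T)$ be the largest $n$ for which some design has hsp. Our subject is the distance between these two numbers.

### 1.1. Examples and earlier work

In *unlabeled sensing*, $\mathcal T$ is the set $\mathcal S_{r,m}$ of selection matrices, whose rows are distinct standard basis vectors. A generic design works if $r\ge2n$ (Unnikrishnan et al., 2018; Han et al., 2018), and every design needs $r\ge2n-1$ (Han et al., 2018). In real phase retrieval, where recovery is up to sign, generic designs are exactly optimal (Balan et al., 2006). In complex phase retrieval, (Vinzant, 2015) found a design in dimension four that saves one measurement over the generic guarantee.

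For arbitrary $\mathcal T$, sufficient conditions on generic designs were developed in (Tsakiris, 2018; Tsakiris & Peng, 2019); see also (Dokmanić, 2019). Our starting point is (Anonymous, 2020), which simplifies them to a *rank constraint* and a *quasi-variety constraint* and extends them to sparse signals. These results appear with proofs in (Peng & Tsakiris, 2021). The converses given there concern generic designs, so they leave room for better guarantees with other designs.

Such room exists as soon as side information reduces $\mathcal S_{r,m}$ to a list of plausible selections.

**Example 1.** For $\mathcal T=\{[I_r\ 0],[0\ I_r]\}$ we have $n_{\rm gen}=\lfloor r/2\rfloor$. Stacking two copies of $I_r$ gives $n_{\rm opt}=r$.

Recovering the unknown permutation for a given design is NP-hard (Pananjady et al., 2018). That result concerns decoding. We know of no earlier result on the complexity of deciding whether a good design exists.

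### 1.2. Contributions of this paper

- **At most a factor of two (§2.1).** The two constraints always certify dimension $\lfloor n_{\rm opt}/2\rfloor$. For $k$-sparse signals with $n\ge2k$, they are necessary for every design.
- **One extra dimension is hard (§2.2).** For each fixed $r\ge5$, it is NP-hard to distinguish $n_{\rm opt}\ge r-2$ from $n_{\rm opt}=n_{\rm gen}=\lfloor r/2\rfloor$ for lists of integer matrices.
- **The factor two is optimal for lists of selections (§3.1).** This is our main result. Unless P = NP, no polynomial-time criterion achieves a factor $2-\varepsilon$, even if $\mathcal T\subset\mathcal S_{r,m}$.
- **Groups (§3.2).** For finite groups with no common fixed vector, the infimum of $m/n_{\rm opt}$ lies between the golden ratio and $7/4$. If the least prime dividing the group order is an odd prime $p$, it lies between $2-1/p$ and $2-1/(p+1)$.

The hardness results concern explicitly listed rectangular matrices, with $m$ part of the input. We do not prove them for permutation matrices, and we do not close the gaps for groups.

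## 2. Theory

### 2.1. How much can a design gain?

For $S,T\in\mathcal T$, let $\mathcal U_{S,T}$ be the set of $w\in\mathbb C^m$ such that $Sw$ and $Tw$ are linearly dependent and unequal.

**The constraints at level $k$.**
$$\operatorname{rank}T\ge2k\quad\text{and}\quad\dim\mathcal U_{S,T}\le m-k,\qquad\forall\,S,T\in\mathcal T.\tag{1}$$

Theorems 1 and 2 of (Anonymous, 2020) state that (1) implies hsp for a generic $m\times k$ design, and $\operatorname{hsp}_k$ for a generic $m\times n$ design. Let $n_{\rm con}(\mathcal T)$ be the largest level at which (1) holds. Then $n_{\rm con}\le n_{\rm gen}\le n_{\rm opt}$.

We first express (1) through matrix pencils.

**Lemma 1.** *Let $k\ge1$, and let $S,T$ have rank at least $2k$. Then $\dim\mathcal U_{S,T}\le m-k$ if and only if $\operatorname{rank}(S-\lambda T)\ge k$ for all $\lambda\in\mathbb C\setminus\{1\}$.*

*Proof.* Over $\mathbb C$,
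$$\mathcal U_{S,T}=\Big(\ker T\cup\bigcup_{\lambda\ne1}\ker(S-\lambda T)\Big)\setminus\ker(S-T).$$
For all but finitely many $\lambda$ we have $\operatorname{rank}(S-\lambda T)\ge2k$. These kernels form a one-parameter family, so their union has dimension at most $m-2k+1\le m-k$. The rank hypotheses bound the finitely many other kernels. This proves the "if" direction.

Conversely, suppose $\dim\ker(S-\lambda T)>m-k$ for some $\lambda\neq1$. The intersection of this kernel with $\ker(S-T)$ lies in $\ker T$, so it is a proper subspace. Hence $\mathcal U_{S,T}$ contains a dense subset of the kernel. ∎

The pencil condition says that the greatest common divisor of the $k\times k$ minors of $S-\lambda T$ is a power of $\lambda-1$. This can be read from the Smith form over $\mathbb Q[\lambda]$, which is computable in polynomial time (Villard, 1995). So $n_{\rm con}$ is computable in polynomial time for rational $\mathcal T$.

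**Proposition 1.** *If some $A\in\mathbb R^{m\times n}$ satisfies $\operatorname{hsp}_k(\mathcal T,A)$, where $1\le k\le n$, then (1) holds at level $k'=\min\{k,\lfloor n/2\rfloor\}$. In particular,*
$$n_{\rm con}\le n_{\rm opt}\le2n_{\rm con}+1.\tag{2}$$

*Proof.* We may assume $k'\ge1$. Every $2k'$-sparse vector is a difference of two $k$-sparse vectors. So any $2k'$ columns of $TA$ are independent, and $\operatorname{rank}T\ge2k'$.

Let $A'$ consist of $k$ columns of $A$, and suppose $(S-\lambda T)A'z=0$ with $z\in\mathbb C^k$ and $\lambda\ne1$. Apply hsp to the real and imaginary parts of $SA'z=TA'(\lambda z)$. This gives $z=\lambda z$, so $z=0$. Hence $\operatorname{rank}(S-\lambda T)\ge k$, and Lemma 1 applies. Taking $k=n$ gives (2). ∎

Thus the sparse guarantee cannot be improved by any choice of design when $n\ge2k$. Without sparsity, Example 1 with $r$ odd attains the upper bound in (2).

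Our remaining impossibility results rest on one inequality.

**Lemma 2.** *If $\operatorname{hsp}(\mathcal T,A)$ holds, then $n+\operatorname{rank}(SA-TA)\le r$ for all $S,T\in\mathcal T$. Consequently, $n_{\rm gen}\le r/2$ if some difference $S-T$ has rank at least $r/2$.*

*Proof.* The kernel of the $r\times2n$ matrix $[SA\ \ {-TA}]$ has dimension at least $2n-r$. By hsp it equals $\{(x,x):(SA-TA)x=0\}$. For the last claim, a generic $A$ has $\operatorname{rank}(SA-TA)=\min\{n,\operatorname{rank}(S-T)\}$. ∎

### 2.2. Can the gain be detected?

**Theorem 1.** *Fix $r\ge5$. Given a list $\mathcal T$ of integer $r\times m$ matrices with $n_{\rm con}=n_{\rm gen}=\lfloor r/2\rfloor$, it is NP-hard to distinguish*
$$n_{\rm opt}\ge r-2\qquad\text{from}\qquad n_{\rm opt}=\lfloor r/2\rfloor.$$

The reduction uses the linear consistency equations on partial assignments familiar from (Sherali & Adams, 1990) and from Nullstellensatz designs (Buss, 1998).

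**The construction.** Let $\Phi$ be a CNF formula with at most three literals per clause. A *cell* $\sigma$ is an assignment to at most $3r$ variables. Two cells *clash* if they give different values to some variable. A vector $v\in\mathbb R^m$ has one block $v_\sigma\in\mathbb R^r$ for each cell, including the empty cell $\varnothing$.

A *probe at $\sigma$* is a linear form $v\mapsto v_{\sigma,i}$. A *check* is one of the following forms:

- the zero form;
- $v_{\sigma,i}-v_{\sigma\cup\{z=0\},i}-v_{\sigma\cup\{z=1\},i}$, where $\sigma$ assigns fewer than $3r$ variables and does not assign $z$;
- $v_{\sigma,i}$, where $\sigma$ makes every literal of some clause false.

Consider all lists $L=(\ell_1,\dots,\ell_r)$ made of checks and of probes at pairwise clashing cells. Let $\mathcal T_\Phi$ consist of the maps
$$T_Lv=v_\varnothing+(\ell_1(v),\dots,\ell_r(v)).$$
For fixed $r$, this set is constructed in polynomial time.

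For a full assignment $\alpha$ and $x\in\mathbb R^r$, let $v(\alpha,x)$ have block $x$ at every cell that $\alpha$ extends, and zero elsewhere. Suppose $\alpha$ satisfies the at most $r$ clauses used by the checks in $L$. Then those checks vanish on $v(\alpha,x)$, and $\alpha$ extends at most one probed cell. Therefore
$$T_L\,v(\alpha,x)=(I+E)x,\tag{3}$$
where $E$ is zero or has a single nonzero entry, equal to $1$.

**Proposition 2.** *If $\Phi$ is satisfiable, then $n_{\rm opt}(\mathcal T_\Phi)\ge r-2$.*

*Proof.* Let $\alpha$ satisfy $\Phi$. Take as column space $\{v(\alpha,x):\sum_ix_i=\sum_ii\,x_i=0\}$. If $x$ and $x'$ produce the same observation, then by (3) they differ in at most two entries. The two equations then force $x=x'$. ∎

**Proposition 3.** *If $\Phi$ is unsatisfiable, then $n_{\rm opt}(\mathcal T_\Phi)\le r/2$.*

*Proof.* Let $V$ be the column space of a design with hsp, and let $n=\dim V$. The zero list shows that $v_\varnothing\ne0$ for every nonzero $v\in V$, so $n\le r$. By Lemma 2, it suffices to find a permitted list $L$ that is injective on $V$.

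Let $V'\subset V$ be the common kernel of all checks, and let $n'=\dim V'$. Some $n-n'$ checks already cut out $V'$ in $V$. We will add $n'$ probes that are independent on $V'$, and pad the list with zeros. From now on all forms are restricted to $V'$.

For sets of variables $I\subset J$ with $|J|\le3r$, the checks give
$$v_\sigma=\sum_{\tau\in\{0,1\}^J,\ \tau\supset\sigma}v_\tau\qquad(v\in V',\ \sigma\in\{0,1\}^I).\tag{4}$$
So in an independent family, a probe at $\sigma$ can be replaced by a probe at some extension of $\sigma$ to $J$ without losing independence. We call this *refining* the probe.

We claim that for each $t\le n'$ there are a set $I$ of at most $3t$ variables and independent probes $f_1,\dots,f_t$ at distinct cells of $\{0,1\}^I$. Such cells clash, so the case $t=n'$ finishes the proof.

The case $t=0$ is empty. Given the claim for $t<n'$, pick a nonzero $v\in V'$ killed by $f_1,\dots,f_t$. By (4), some $\sigma\in\{0,1\}^I$ has $v_\sigma\ne0$. If $\sigma$ is not yet probed, add a probe at $\sigma$ that is nonzero on $v$. Otherwise, say $f_1$ is the probe at $\sigma$.

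*There is a set $J\supset I$ with $|J\setminus I|\le3$ such that two distinct extensions $\tau,\tau'$ of $\sigma$ to $J$ have $v_\tau,v_{\tau'}\ne0$.* If not, then by (4) every such $J$ has exactly one extension with a nonzero block. Define $\alpha(z)$ by the extension to $I\cup\{z\}$. For a clause with variable set $B$, the extension to $I\cup B$ agrees with $\alpha$ on $B$, again by (4). It satisfies the clause, because the checks vanish on $v$. So $\alpha$ satisfies $\Phi$, a contradiction.

Choose probes $g$ at $\tau$ and $g'$ at $\tau'$, both nonzero on $v$. The family $g,f_1,\dots,f_t$ is independent. Refine $f_1$ within this family to a probe $f$ at an extension of $\sigma$ to $J$.

If $f$ is not at $\tau$, keep $f$ and $g$. If it is, enlarge the independent family $g',f_2,\dots,f_t$ by one of $f,g$, which the exchange lemma allows. In both cases we have two probes at distinct extensions of $\sigma$, independent together with $f_2,\dots,f_t$. Refining $f_2,\dots,f_t$ to $J$ completes the induction. ∎

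*Proof of Theorem 1.* We reduce from 3SAT. The chain
$$\Psi_N=z_1\wedge(\neg z_1\vee z_2)\wedge\dots\wedge(\neg z_{N-1}\vee z_N)\wedge\neg z_N$$
is unsatisfiable, but any $N$ of its clauses are jointly satisfiable. If $\Phi$ has an unsatisfiable set of at most $2r$ clauses, which we can test in polynomial time, replace $\Phi$ by $\Psi_{2r}$.

Now for any $S,T\in\mathcal T_\Phi$, one assignment makes (3) valid for both. Since $I+E$ is invertible, both have rank $r$. Also $\operatorname{rank}(S-\lambda T)\ge r-2$ for $\lambda\ne1$. Lemma 1 gives $n_{\rm con}=\lfloor r/2\rfloor$.

There are $r$ independent checks, so some difference $T_L-T_0$ has rank $r$. Lemma 2 gives $n_{\rm gen}=\lfloor r/2\rfloor$. Propositions 2 and 3 finish the proof. ∎

**Remark 1.** The constraints (1) inspect two matrices at a time. Inspecting any bounded number cannot give an essentially better necessary condition, with no complexity assumption. For $t\ge2$ and $\Phi=\Psi_{tr}$, we have $n_{\rm opt}(\mathcal T_\Phi)=\lfloor r/2\rfloor$. Yet by (3), any $t$ of these matrices admit a common design of dimension $r-2$.

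## 3. Applications

### 3.1. Unlabeled sensing

The checks of §2.2 impose linear relations among the rows of the design. Selection matrices cannot form linear combinations of rows, so that argument does not apply to them. The factor two nevertheless remains hard.

**Theorem 2.** *For every $\varepsilon\in(0,1/4)$ there is $r_0$ such that the following holds for each fixed $r\ge r_0$. Given a list $\mathcal T\subset\mathcal S_{r,m}$ with $n_{\rm gen}=\lfloor r/2\rfloor$, it is NP-hard to distinguish*
$$n_{\rm opt}\ge(1-\varepsilon)r\qquad\text{from}\qquad n_{\rm opt}\le(1/2+\varepsilon)r.$$

#### 3.1.1. What replaces linearity?

Let $X$ be a finite set, and let $f$ map $X^K$ to a vector space. The *$j$-line* through $h\in X^K$ consists of the points that agree with $h$ outside coordinate $j$. Given $s$, call $h$ *$j$-rich* if the values of $f$ on this line span more than $s$ dimensions.

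**Lemma 3.** *For all integers $K,s\ge1$ and all $\eta>0$ there are $\delta>0$ and $R$, independent of $X$ and $f$, such that one of the following holds.*

1. *For some $j$, at least a fraction $\delta$ of the points are $j$-rich.*
2. *Some subspace of dimension at most $R$ contains $f(h)$ for at least a fraction $1-\eta$ of the points $h$.*

*Proof.* Define recursively $t_j=\lceil2Ks\,t_1\cdots t_{j-1}/\eta\rceil$. Put $R=t_1\cdots t_K$ and $\delta=\eta/(2KR)$, and suppose the first alternative fails.

Draw a uniform point $h$ and, for each $j$, a list $Y_j$ of $t_j$ uniform elements of $X$, all independently. Let $F_j$ be the span of $f$ on
$$Y_1\times\dots\times Y_j\times\{h_{j+1}\}\times\dots\times\{h_K\}.$$

Consider one of the $t_1\cdots t_{j-1}$ points defining $F_{j-1}$. It is uniform on $X^K$, so it is $j$-rich with probability less than $\delta$. Condition on its coordinates other than $j$, and suppose it is not $j$-rich. Then $h_j$ and $Y_j$ give $t_j+1$ exchangeable values of $f$, spanning at most $s$ dimensions. At most $s$ of these values lie outside the span of the others. So the value at our point lies outside $F_j$ with probability at most $s/t_j$. Hence
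$$\Pr[F_{j-1}\not\subset F_j]\le t_1\cdots t_{j-1}(\delta+s/t_j)\le\eta/K.$$

Since $f(h)\in F_0$, we get $\Pr[f(h)\notin F_K]\le\eta$. The space $F_K$ has dimension at most $R$ and does not depend on $h$. Fixing suitable lists gives the second alternative. ∎

#### 3.1.2. Which selections?

A *Label Cover* instance is a bipartite multigraph with a map $\pi_e:[K]\to[K]$ on every edge. A labeling $\omega$ of the vertices satisfies the edge $e=(z,y)$ if $\pi_e(\omega(z))=\omega(y)$. For every $\gamma>0$ there is $K\ge2$ such that it is NP-hard to distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where every labeling satisfies at most a fraction $\gamma$ (Arora & Safra, 1998; Arora et al., 1998; Raz, 1998).

Take $b=\lceil8/\varepsilon\rceil$ and $\gamma=1/b^2$. We use soundness in the following form, which goes back to (Feige, 1998).

$(\ast)$ *In a no-instance, for every labeling $\omega$ of the left vertices there are edges $e_i=(z_i,y)$, $i\in[b]$, with a common right endpoint, such that the values $\pi_{e_i}(\omega(z_i))$ are distinct.*

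To see this, choose $y$ with probability proportional to its degree, and choose $b$ independent edges at $y$. The probability that two given values agree is the expected fraction of edges satisfied when each right vertex takes its label from a random incident edge. This is at most $\gamma$, and $\binom b2\gamma<1$.

Let $\delta,R$ come from Lemma 3 with $s=b^2$ and $\eta=\varepsilon/2$. All constants so far depend only on $\varepsilon$. We take $r$ large compared with $b$, $K$, $R$ and $1/\delta$.

**The construction.** Let $X=\{0,\dots,r^2\}^r$. Index the $m$ rows of the design by pairs $(z,h)$, where $z$ is a left vertex and $h=(h(1),\dots,h(K))\in X^K$. A selection is then a list of distinct pairs $(z_l,h_l)$, one for each *position* $l\in[r]$.

Call a labeling $\omega$ of a set of left vertices *consistent* if $\pi_e(\omega(z))=\pi_{e'}(\omega(z'))$ for all edges $e=(z,y)$ and $e'=(z',y)$ with $z,z'$ in that set. Let $u_1,\dots,u_r$ be the standard basis of $\mathbb R^r$. A selection belongs to $\mathcal T$ if every consistent labeling $\omega$ of $\{z_1,\dots,z_r\}$ satisfies
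$$\dim\operatorname{span}\{h_l(\omega(z_l))-u_l:\ l\in[r]\}\le\varepsilon r/2.\tag{5}$$
Since $r$ and $K$ are fixed, $\mathcal T$ can be listed in polynomial time.

Let $B=\{0,\dots,r^2-1\}^r$. For $w\in B^K$, let $w+u_l\in X^K$ be obtained by adding $u_l$ to each of the $K$ components. We use two facts.

- **(F1)** For every $z$ and $w$, the selection $(z,w+u_l)_{l\in[r]}$ belongs to $\mathcal T$, because the span in (5) has dimension at most one.
- **(F2)** For uniform $w\in B^K$, the point $w+u_l$ is within total variation distance $K/r$ of uniform on $X^K$, because $(|B|/|X|)^K\ge1-K/r$.

By (F1), $\mathcal T$ contains two selections with no row in common. Their difference has rank $r$. Lemma 2 and the generic guarantee for $\mathcal S_{r,m}$ give $n_{\rm gen}=\lfloor r/2\rfloor$.

#### 3.1.3. Recovery and its failure

**Proposition 4.** *For a yes-instance, $n_{\rm opt}\ge(1-\varepsilon)r$.*

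*Proof.* Let $\omega$ satisfy all edges. Let $C$ be a generic $r\times n$ matrix with $n=r-\lfloor\varepsilon r\rfloor$, and let row $(z,h)$ of $A$ be $h(\omega(z))^\top C$.

Every restriction of $\omega$ to left vertices is consistent. So (5) gives $TA=(I+E_T)C$ for each $T\in\mathcal T$, where $E_T$ has rank at most $\varepsilon r/2$ and does not depend on $C$. If $SAx=TAx'$, then $C(x-x')\in\operatorname{im}E_S+\operatorname{im}E_T$. There are finitely many such sums, each of dimension at most $r-n$. Since $C$ is generic, $x=x'$. ∎

**Proposition 5.** *For a no-instance, $n_{\rm opt}\le(1/2+\varepsilon)r$.*

*Proof.* Suppose $A$ has hsp and $n>(1/2+\varepsilon)r$. Write $a(z,h)\in\mathbb R^n$ for its rows. By (F1) and hsp,
$$\operatorname{span}\{a(z,w+u_l):l\in[r]\}=\mathbb R^n\qquad\text{for all }z\text{ and }w\in B^K.\tag{6}$$
We build $S,T\in\mathcal T$ with $\operatorname{rank}(SA-TA)>r/2$, which contradicts Lemma 2.

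We fill the positions of $S$ and $T$ in rounds, $b^2$ at a time, keeping the corresponding rows of $SA-TA$ independent. Suppose $t\le r/2$ positions are filled at the start of a round. Let $Q$ be the span of these $t$ rows, so that $\dim(\mathbb R^n/Q)>\varepsilon r$.

*Step 1: read a labeling from the design.* For each left vertex $z$, apply Lemma 3 to $f_z(h)=a(z,h)\bmod Q$. Suppose the second alternative holds. By (F2), for some $w$ at most $\eta r+K$ of the vectors $f_z(w+u_l)$ lie outside the subspace it provides. Then (6) gives
$$\varepsilon r<\dim(\mathbb R^n/Q)\le R+\varepsilon r/2+K,$$
which is false for large $r$.

So there is a label $j(z)$ such that at least a fraction $\delta$ of the points are $j(z)$-rich for $f_z$. Apply $(\ast)$ to the labeling $j$ to get vertices $z_1,\dots,z_b$.

*Step 2: fill $b$ positions for each $z_i$ in turn.* Call an unfilled position $l$ *good* for $w$ if $w+u_l$ is $j(z_i)$-rich for $f_{z_i}$ and its $j(z_i)$-line contains no point already used in $S$ or $T$.

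At most $2r$ points have been used. Since $K\ge2$, for uniform $w$ the line contains a given point with probability at most $1/|B|$. So each unfilled position is good with probability at least
$$\delta-K/r-2r/|B|\ge\delta/2.$$
At least $r/2-b^2\ge r/4$ positions are unfilled. Hence some $w$ has $b$ good positions. Their lines are pairwise disjoint, again because $K\ge2$.

At each of these positions $l$, place $(z_i,w+u_l)$ in $S$ and $(z_i,h_l)$ in $T$, where $h_l$ lies on the line through $w+u_l$. As $h_l$ ranges over that line, the differences $f_{z_i}(h_l)-f_{z_i}(w+u_l)$ span at least $b^2$ dimensions. Fewer than $b^2$ differences have been chosen in this round. So we can choose $h_l$ to keep them independent modulo $Q$.

*Step 3: complete the selections.* Stop after the first round that brings the number of filled positions above $r/2$. Fill every remaining position $l$ of both $S$ and $T$ with $(z_0,w_0+u_l)$. Here $z_0$ is arbitrary, and $w_0$ is chosen so that these points are unused, which is possible as $2r^2<|B|$. Each of $S$ and $T$ now has distinct rows, and $\operatorname{rank}(SA-TA)>r/2$.

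*Step 4: verify (5).* Let $\omega$ be a consistent labeling of the vertices used. In each round, the distinctness in $(\ast)$ shows that $\omega(z_i)=j(z_i)$ for at most one $i$.

For every other $i$, the $b$ positions assigned to $z_i$ all contribute the same vector $w(\omega(z_i))$ to (5). This is because $h_l$ differs from $w+u_l$ only in component $j(z_i)$. So each round contributes dimension at most $2b$, for $S$ and for $T$.

There are at most $r/b^2$ rounds, and Step 3 contributes at most one more dimension. The total is at most $2r/b+1\le\varepsilon r/2$. Thus $S,T\in\mathcal T$. ∎

Propositions 4 and 5 prove Theorem 2.

**Corollary 1.** *Fix $\theta\in(0,1)$ and $c\ge0$. Unless P = NP, no polynomial-time algorithm computes a number $\nu(\mathcal T)$ with $\nu\le n_{\rm opt}\le(2-\theta)\nu+c$, even for lists of selection matrices.*

*Proof.* Choose $\varepsilon$ small and $r\ge r_0$ large, so that $(2-\theta)(1/2+\varepsilon)r+c<(1-\varepsilon)r$. Then $\nu>(1/2+\varepsilon)r$ exactly in the first case of Theorem 2. ∎

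By (2), $\nu=n_{\rm con}$ achieves the factor $2$ with $c=1$. Unless P = NP, the constraints (1) therefore have the best worst-case factor among all sufficient conditions checkable in polynomial time. Generic designs play the role that random assignments play for the constraint satisfaction problems of (Håstad, 2001).

### 3.2. Groups of corruptions

Now let $\mathcal T=G$ be a finite group of $m\times m$ matrices. A vector fixed by all of $G$ is never corrupted, so we assume there is no such nonzero vector. Write $\operatorname{Fix}(g)=\ker(g-I)$.

We use the following theorem of (Guralnick & Maróti, 2011). If a finite group acts on a finite-dimensional space $W$ with no trivial composition factor, then the average of $\dim\operatorname{Fix}(g)$ is at most $(\dim W)/p$, where $p$ is the least prime dividing the group order. In particular, some $g-I$ has rank at least $m/2$. By Lemma 2, generic designs need $m\ge2n$.

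**Theorem 3.** *Let $G$ be a finite group of real $m\times m$ matrices with no nonzero common fixed vector, and let $p$ be the least prime dividing $|G|$. Every design with hsp satisfies*
$$m\ge\max\Big\{\frac{1+\sqrt5}{2},\ 2-\frac1p\Big\}\,n.$$
*Conversely, for every odd prime $p$ and every $\varepsilon>0$, there is such a group, of order a power of $p$, with a design satisfying hsp and $m\le\big(2-\frac1{p+1}+\varepsilon\big)n$.*

*Proof of the lower bounds.* We may assume that $G$ is orthogonal. Let $V$ be the column space of $A$, and let $P$ be the orthogonal projection onto $V$. Write $\mathbb E$ for the average over $G$. Lemma 2 gives
$$\dim(V\cap\operatorname{Fix}(g))\ge2n-m\qquad\text{for all }g.\tag{7}$$

Let $\Pi_g$ be the average of the powers of $g$, which projects onto $\operatorname{Fix}(g)$. The operator $\mathbb E\Pi_g$ comes from a central element of the group algebra. On each complex irreducible constituent it is therefore a scalar, which is at most $1/p$ by the quoted theorem. Hence $2n-m\le\mathbb E\operatorname{tr}(P\Pi_g)\le n/p$.

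For the golden ratio, we rescale the design in the manner of (Barthe, 1998; Forster, 2002). Among nonzero invariant subspaces $M$ maximizing $\dim(V\cap M)/\dim M$, choose one of least dimension. Replace $(\mathbb R^m,V)$ by $(M,V\cap M)$. This preserves the hypotheses and does not decrease $\beta=n/m$. Now
$$\dim(V\cap M')<\beta\dim M'\tag{8}$$
for every invariant subspace $M'$ other than $0$ and $\mathbb R^m$.

We claim that the scale-invariant function
$$F(H)=\log\det(A^\top HA)-\beta\log\det H$$
attains its minimum over positive definite $H$ commuting with $G$. Take a minimizing sequence with eigenvalues $\lambda_1\ge\dots\ge\lambda_m=1$. Along a subsequence, orthonormal eigenbases converge to $q_1,\dots,q_m$, and each ratio $\lambda_j/\lambda_{j+1}$ converges in $[1,\infty]$.

Let $J$ be the set of the $n$ indices $j$ for which $A^\top q_j$ is outside the span of its predecessors. The Cauchy–Binet formula and summation by parts give
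$$F(H)\ge\sum_{j<m}\big(|J\cap[j]|-\beta j\big)\log\frac{\lambda_j}{\lambda_{j+1}}-O(1).$$
If the $j$th ratio diverges, then $M_j=\operatorname{span}(q_{j+1},\dots,q_m)$ is a limit of invariant subspaces, hence invariant. By (8), $|J\cap[j]|=n-\dim(V\cap M_j)>\beta j$. So any divergent ratio would force $F\to\infty$. All ratios therefore stay bounded, and a minimizer $H$ exists.

Replace $A$ by $H^{1/2}A$, which preserves hsp and makes $I$ a minimizer. Differentiating gives $\operatorname{tr}(PZ)=\beta\operatorname{tr}Z$ for every symmetric $Z$ commuting with $G$. Taking $Z=\mathbb E[g^\top Pg]-\beta I$ yields $\operatorname{tr}Z^2=0$. So $\mathbb E[g^\top Pg]=\beta I$. Since also $\mathbb Eg=0$,
$$\mathbb E\,\|PgP+\beta P\|_F^2=\beta n+\beta^2n.$$
On $V\cap\operatorname{Fix}(g)$, the operator $PgP+\beta P$ is multiplication by $1+\beta$. So (7) gives $(2n-m)(1+\beta)\le\beta n$, that is, $\beta^2+\beta\le1$. This is the claimed bound. ∎

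The converse uses the following design.

**Lemma 4.** *Let a group of odd order act on $\mathbb R^m=\mathbb C^s\oplus M$, diagonally by nontrivial characters $\chi_1,\dots,\chi_s$ on $\mathbb C^s$ and linearly on $M$. Suppose that, for some $t$:*

- *every $g$ has $\chi_j(g)=1$ for at least $t$ indices $j$;*
- *every $g$ acting nontrivially on $\mathbb C^s$ has $\operatorname{rank}((g-I)|_M)\ge t$.*

*Then $n_{\rm opt}\ge s+t$.*

*Proof.* Choose a generic $t$-dimensional subspace $Y\subset M$. It meets $\operatorname{Fix}(g)$ trivially for every $g$ acting nontrivially on $\mathbb C^s$. Choose a linear map $\psi:Y\to\mathbb R^s$ such that any $t$ coordinates of $\psi(y)$ determine $y$. Take as column space
$$V=\{(x+\mathrm i\psi(y),\,y):x\in\mathbb R^s,\ y\in Y\}.$$

Suppose $g$ sends the point with parameters $(x,y)$ to the point with parameters $(x',y')$. The coordinates with $\chi_j(g)=1$ give $y=y'$. If $g$ acts trivially on $\mathbb C^s$, they also give $x=x'$.

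Otherwise $gy=y$ forces $y=0$, and so $\chi_j(g)x_j=x'_j$. A root of unity of odd order is either $1$ or nonreal. In both cases $x_j=x'_j$. ∎

*Proof of the converse in Theorem 3.* Let $G=(\mathbb Z/p^d)^d$ with $d\ge2$, and put $\rho=|G|(1-p^{-d})$. Form $\mathbb C^s$ from $\rho$ copies of each of the $p^d-1$ characters of order $p$. Let $M$ consist of $p^{d-1}-1$ copies of the real functions on $G$ with sum zero, on which $G$ acts by translation. There is no nonzero common fixed vector.

Every $g$ lies in the kernel of at least $p^{d-1}-1$ characters of order $p$. If $g$ is not in all these kernels, it has order $p^d$, so $g-I$ has rank $\rho$ on each summand of $M$. Thus Lemma 4 applies with $t=\rho(p^{d-1}-1)$.

As $d\to\infty$, we have $s/t\to p$ and $(\dim M)/t\to1$. Therefore
$$\frac mn=\frac{2s+\dim M}{s+t}\to\frac{2p+1}{p+1}=2-\frac1{p+1}.\qquad∎$$

With $p=3$, a special design needs only $(7/4+\varepsilon)n$ measurements where a generic design needs at least $2n$.
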